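# What Compatibility Determines in Learning from Quantum Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** The original sample complexity bound for quantum PAC learning uses one feature of a class of $N$ sharp measurements: the graph $G$ recording which pairs commute. We ask for the best bound that depends on $G$ alone. We find it for every graph, at fixed accuracy and confidence, up to a factor of $\log N$. Without quantum memory, the answer is the fractional clique cover number $\chi(G)$, so compatibility partitioning is essentially optimal. With a large quantum memory whose size does not grow with the dimension of the samples, the answer is a new parameter $\kappa(G)$, which lies between $\frac12\sqrt{\chi(G)}$ and $\chi(G)$. It is attained by weak measurements of unequal strengths, applied in a suitable order. For the converse, we prove that $1/\kappa(G)$ is, within absolute constants, the least spectral radius of a nearest-neighbor random walk on the right-angled Coxeter group of $G$.

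## I. Introduction

Heidari, Padakandla and Szpankowski [1] introduced quantum PAC (QPAC) learning, in which a learner receives labeled quantum states and selects a measurement that predicts the labels well. Their QERM algorithm partitions a class of $N$ sharp measurements into $m$ commuting subclasses and gives each subclass its own samples. It needs $O(m\epsilon^{-2}\log(N/\delta))$ samples for accuracy $\epsilon$ and confidence $1-\delta$.

Later work falls into three groups. The first stays in the QPAC model and uses finer information about the measurements, such as approximate joint measurability [2], [3] or shadow norms [4]. The second allows the learner to store many whole samples. Then polylogarithmically many samples suffice for any class [5], and all the risks can be estimated from $O(\epsilon^{-2}\log N\log(N/\delta))$ samples [6]. For such learners, compatibility affects only logarithmic factors.

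The third group limits the quantum memory. With no memory, random observables require about $N/\epsilon^2$ samples [7]. For Pauli observables, fractional coloring gives an upper bound [8], [9]. It is tight for Clifford measurements, while arbitrary measurements are governed by a different parameter [8], [10]. Lower bounds for small memories are known for Pauli and Majorana families [7], [8], [11]. On the algorithmic side, Sinha [12] estimates any $N$ observables from $O(\sqrt N\epsilon^{-2}\log N)$ samples, reading each sample once and using a memory independent of its dimension. The logarithm in this sample bound is removed in [13].

The bounds $m$ and $\sqrt N$ are incomparable, and both hold in every dimension. As a prototype, suppose a source emits systems with $L$ very large components, and there is one predictor for each pair of components. All we know is that predictors on disjoint pairs commute. The learner has a quantum processor, but cannot store a component. Both bounds ask for about $L$ samples, and we will see that the worst-case answer is about $\sqrt L$. In general, we ask: *what is the best sample complexity guarantee that follows from knowing which predictors commute?*

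Our first contribution answers this for every graph. For memoryless learners, the fractional version of the bound in [1] is optimal, even against arbitrary adaptive measurements. For learners with dimension-independent memory, the answer is the *weak cover number* $\kappa(G)$ defined in Section III. It never exceeds $\min\{m,\sqrt N\}$ and can be polynomially smaller. As special cases, Sinha's square root is optimal for such learners when no pairs commute, and there are graphs for which they gain at most a logarithm over QERM.

Our second contribution determines, within absolute constants, the norm of every nonnegative combination of generators of a right-angled Coxeter group. The closest earlier results are the Khintchine inequalities of Collins and Miyagawa [14] and of Oliveira Santos, Tripathi and Youssef [15]. They bound the analogous semicircular sums from above using eigenvalues or clique sizes, and the latter is sharp for extremal graphs. Our estimate is two-sided for each graph and each weight vector, which is what the learning problem requires.

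There are three difficulties. First, strong and weak measurements must share a sample. We adapt Sinha's pointer method so that a predictor is charged only for the incompatible predictors measured before it. Second, a lower bound must cover every use of the memory. We reduce it to an operator norm by a hybrid argument [16], using representations constructed by Magee and Thomas [17]. Third, this norm must be matched to the algorithm. We do so by extracting measurement schedules from chord diagrams, using the crossing lemma [18] and the counting method of Kleitman and Winston [19].

Section II describes the model. Section III states the results. Sections III-A, III-B and III-C give the algorithm, the norm estimate and the lower bounds.

**Preliminaries:** We write $[N]=\{1,\dots,N\}$, $\|\cdot\|$ for the operator norm, and $\mathrm i$ for the imaginary unit. Logarithms are natural unless marked. All physical systems are finite dimensional. An instrument is a finite family of completely positive maps whose sum preserves the trace.

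## II. The Learning Model with Bounded Memory

We use the framework of [1]. A learning problem consists of finite sets $\mathcal X,\mathcal Y$, feature states $\rho_x$, a loss $\ell:\mathcal Y^2\to[0,1]$, and a class of sharp measurements $\mathcal M^i=\{M^i_y:y\in\mathcal Y\}$, $i\in[N]$. Each sample is $\rho_x\otimes|y\rangle\langle y|$, with $(x,y)$ drawn independently from an unknown distribution $D$. Let $\rho_{XY}$ be the average state of a sample. The risk of predictor $i$ is

$$L_D(i)=\operatorname{tr}(\Lambda_i\rho_{XY}),\qquad \Lambda_i=\sum_{y,\hat y}\ell(y,\hat y)\,M^i_{\hat y}\otimes|y\rangle\langle y| .$$

Note that $0\le\Lambda_i\le I$. A learner *succeeds* if, for every $D$, its output $J$ satisfies $L_D(J)\le\min_iL_D(i)+\epsilon$ with probability at least $1-\delta$.

**Definition 1.** The *compatibility graph* $G$ has vertex set $[N]$. Distinct $i,j$ are adjacent, written $i\sim j$, if all operators of $\mathcal M^i$ commute with all operators of $\mathcal M^j$. If $i\sim j$ does not hold, we say that $i$ and $j$ *conflict* and write $i\bowtie j$. In particular, $i\bowtie i$.

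If $i\sim j$, then $\Lambda_i$ and $\Lambda_j$ commute.

**Definition 2.** A *$q$-qubit learner* keeps a register of $q$ qubits and an unlimited classical record. When a sample arrives, it applies an arbitrary instrument, chosen according to the record, that maps the sample and the register to the register. It appends the outcome to the record. After $n$ samples it measures the register and outputs an index.

This is the usual bounded-memory model [7], [11]. Let $n_q(G,\epsilon,\delta)$ be the least $n$ such that every learning problem with compatibility graph $G$, in any dimension, has a successful $q$-qubit learner using $n$ samples. The learner may depend on the whole problem. Only the guarantee is required to depend on $G$ alone.

QERM is a $0$-qubit learner, and a compatibility partitioning in the sense of [1] is a cover of $G$ by cliques. Thus the main theorem of [1] is an upper bound on $n_0(G,\epsilon,\delta)$.

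## III. Sample Complexity Results

We first relax the notion of a compatible subclass by giving each predictor a measurement strength.

**Definition 3.** A vector $g\in[0,1]^N$ is a *schedule* if there is a total order $\prec$ on $[N]$ such that

$$\sum_{j\preceq i,\ j\bowtie i}g_j^2\le1\qquad\text{whenever }g_i>0.\tag{1}$$

A $0/1$ vector is a schedule exactly when its support is a clique. Every nonnegative vector of Euclidean length at most one is also a schedule.

**Definition 4.** The *weak cover number* $\kappa=\kappa(G)$ is the minimum of $\sum_ra_r$ over weights $a_r\ge0$ and schedules $g^r$ with $\sum_ra_rg^r_i\ge1$ for all $i$. Allowing only $0/1$ schedules gives the fractional clique cover number $\chi=\chi(G)$.

**Theorem 1.** *Let $G$ be any graph on $N\ge2$ vertices, let $0<\epsilon\le1/6$, and let $0<\delta\le1/16$.*

*(a) Without quantum memory,*

$$\frac{\chi}{360\,\epsilon^2}\log\frac1\delta\ \le\ n_0(G,\epsilon,\delta)\ \le\ \Big\lceil\frac{10\chi}{\epsilon^2}\log\frac{2N}\delta\Big\rceil .$$

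*(b) For every integer $q\ge N\lceil\log_2(127/\epsilon)\rceil$,*

$$\frac{\kappa}{10^5\,\epsilon}\ \le\ n_q(G,\epsilon,\delta)\ \le\ \Big\lceil\frac{2^{13}\kappa}{\epsilon^2}\Big\rceil\Big\lceil8\log\frac N\delta\Big\rceil .$$

*The lower bound in (b) holds for all $q\ge0$.*

**Remark 1.** Part (a) is tight within an absolute constant when $\delta\le1/N$. Every graph has a cover by at most $(1+\log N)\chi$ cliques [20]. Hence, for every graph, the bound of [1] is optimal among memoryless learners up to logarithmic factors.

To state the norm estimate behind part (b), define for $w\in[0,\infty)^N$

$$\|w\|_G=\max_{g\text{ schedule}}\sum_iw_ig_i,\qquad \omega(w)=\max_{Q\text{ clique}}\sum_{i\in Q}w_i .$$

Note that $\|w\|_G\ge\|w\|_2$. Let

$$W=\langle s_1,\dots,s_N\mid s_i^2=1,\ s_is_j=s_js_i\text{ for }i\sim j\rangle$$

be the right-angled Coxeter group of $G$. Let $\lambda$ be its left regular representation on $\ell^2(W)$, and put $H_w=\sum_iw_i\lambda(s_i)$. If $w$ is a probability vector, $\|H_w\|$ is the spectral radius of the random walk with step distribution $w$.

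**Theorem 2.** *For every graph $G$ and every $w\in[0,\infty)^N$,*

$$\tfrac34\|w\|_G\le\|H_w\|\le2200\,\|w\|_G .$$

We record some properties of the cover numbers. The set of schedules is compact, so the minimax theorem gives

$$\frac1\kappa=\min_w\|w\|_G,\qquad\frac1\chi=\min_w\omega(w),\tag{2}$$

where $w$ ranges over probability vectors. Decreasing entries of a schedule leaves it a schedule. Therefore there is a finitely supported distribution $\nu$ on schedules, each with a chosen order, such that

$$\mathbb E_\nu[g_i]=1/\kappa\qquad\text{for all }i.\tag{3}$$

Likewise, there is a random clique containing each vertex with probability exactly $1/\chi$.

**Lemma 1.** *If each vertex conflicts with at most $\Delta$ others, then $\frac12\sqrt\chi\le\kappa\le\min\{\chi,\sqrt{\Delta+1}\}$.*

*Proof.* Clique indicators and the constant vector $(\Delta+1)^{-1/2}$ are schedules, which gives the upper bound. For the lower bound, draw $g$ from $\nu$ and mark each $i$ independently with probability $g_i^2/2$. Keep a marked vertex if no earlier conflicting vertex is marked. The kept vertices form a clique. By (1) and (3), it contains $i$ with probability at least $\mathbb E[g_i^2]/4\ge1/(4\kappa^2)$. Hence $\chi\le4\kappa^2$. ∎

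**Example 1.** In the prototype of Section I, the vertices are the pairs from $[L]$, and disjoint pairs are adjacent. Cliques have size at most $L/2$, so $\chi\ge L-1$. Also $\Delta=2(L-2)$. Lemma 1 gives $\kappa=\Theta(\sqrt L)$.

**Example 2.** Let $G$ be a disjoint union of $m$ cliques of size $s$, so that $\chi=m$. The last vertex in the support of a schedule conflicts with everything outside its own clique. Thus $\sum_ig_i\le s+\sqrt{ms}$. Taking $w$ uniform in (2) and using Lemma 1,

$$\tfrac12\min\{m,\sqrt{ms}\}\le\kappa\le\min\{m,\sqrt{ms}\}.$$

Fix $\epsilon$ and $\delta$. For $s=1$, the algorithm of [12] is optimal up to a logarithm among learners with dimension-independent memory. For $s\ge m$, the same is true of QERM, which uses no quantum memory.

### A. Weak QERM and the proof of the upper bounds

**Without memory:** This is the fractional coloring argument of [8], [9]. For each sample, draw a clique $Q$ that contains each vertex with probability $1/\chi$, and measure the commuting operators $\Lambda_i$, $i\in Q$. Record $\chi$ times the outcome for $i\in Q$, and zero for $i\notin Q$. The value recorded for $i$ lies in $[0,\chi]$, has mean $L_D(i)$, and has variance at most $\chi$.

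By Bernstein's inequality, its average over $n$ samples errs by more than $\epsilon/2$ with probability at most $2e^{-n\epsilon^2/(10\chi)}$. Output the index with the smallest average. A union bound proves the upper bound in Theorem 1(a).

**With memory:** Following Sinha [12], we accumulate each risk in a pointer, and analyze the other pointers as random rotations of the sample. Set

$$K=\lceil40\pi/\epsilon\rceil,\quad T=\lceil2^{13}\kappa/\epsilon^2\rceil,\quad\theta=\kappa/T,\quad R=\lceil8\log(N/\delta)\rceil .$$

A pointer has orthonormal basis $|p\rangle$, where $p$ runs from $-(K-1)/2$ to $(K-1)/2$ in unit steps. Let

$$P=\sum_pp\,|p\rangle\langle p|,\qquad|f_\varphi\rangle=K^{-1/2}\sum_pe^{\mathrm ip\varphi}|p\rangle .$$

The vectors $|f_\varphi\rangle$ with $\varphi\in\frac{2\pi}K\mathbb Z\cap(-\pi,\pi]$ form an orthonormal basis. To *read* a pointer is to measure it in this basis and report $\varphi$. Since $K\le127/\epsilon$, the memory in Theorem 1(b) holds $N$ pointers.

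> **Algorithm 1: Weak QERM**
>
> **Input:** the concept class and $RT$ samples.
>
> **Output:** the index of a predictor.
>
> 1. Prepare $N$ pointers in the state $|f_0\rangle$.
> 2. For each of $T$ fresh samples, independently draw $(g,\prec)$ from $\nu$. For each $j$, in the order $\prec$, apply $\exp(\mathrm i\theta g_jP\otimes\Lambda_j)$ to pointer $j$ and the sample. Then discard the sample.
> 3. Read all the pointers.
> 4. Perform steps 1–3 a total of $R$ times. Return the index whose median reading is smallest.

**Lemma 2.** *For each $i$, a reading of pointer $i$ is within $\epsilon/2$ of $L_D(i)$ with probability at least $3/4$.*

*Proof.* Every gate commutes with the operator $P$ of every pointer. To find the law of the $i$th reading, we may therefore measure $P$ on all the other pointers at the start. The outcomes $p=(p_j)_{j\ne i}$ are independent and have mean zero.

Given $p$ and the schedule, the gates with $j\ne i$ act on the sample alone. Those after $i$ have no effect on pointer $i$, because the sample is then discarded. Let $\rho(g,p)$ be the result of applying the gates before $i$ to $\rho_{XY}$. Put $\gamma=\theta K/2\le1$. We claim that, for each fixed schedule with $g_i>0$,

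$$\mathbb E_p\big|\operatorname{tr}(\Lambda_i\rho(g,p))-L_D(i)\big|\le2\gamma.\tag{4}$$

Gate $j$ is $e^{\mathrm ia_j\Lambda_j}$, where $a_j=\theta g_jp_j$ and $|a_j|\le\gamma g_j$. If $j\sim i$, it leaves the expectation of $\Lambda_i$ unchanged. For the other gates, note that $\|[\Lambda_j,X]\|\le\|X\|$ for all $X$, since $\|\Lambda_j-I/2\|\le1/2$. By Taylor's theorem, gate $j$ changes the expectation by $a_jb_j+r_j$, where $|b_j|\le1$ and $|r_j|\le a_j^2/2$.

The coefficient $b_j$ depends only on the outcomes of earlier pointers, so the terms $a_jb_j$ are orthogonal in $L^2$. By (1), their sum has $L^2$ norm at most $\gamma$, and $\sum_j|r_j|\le\gamma^2/2$. This proves (4).

Now trace out the sample after gate $i$. The effect on pointer $i$ is $e^{\mathrm i\theta g_i\xi P}$, where $\xi\in[0,1]$ is distributed as the outcome of measuring $\Lambda_i$ on $\rho(g,p)$. The pointer therefore ends in a mixture of states $|f_\varphi\rangle$, with

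$$\varphi=\theta\sum_{t=1}^Tg_i(t)\,\xi_t .$$

Given $p$, the summands are i.i.d. Using (3),

$$\mathbb E[\varphi\mid p]=\kappa\,\mathbb E_\nu\big[g_i\operatorname{tr}(\Lambda_i\rho(g,p))\big],\qquad\operatorname{Var}(\varphi\mid p)\le\theta^2T/\kappa=\theta .$$

Together with (3) and (4), this gives $\mathbb E|\varphi-L_D(i)|\le\sqrt\theta+\theta K\le\epsilon/32$. Hence $|\varphi-L_D(i)|>\epsilon/4$ with probability at most $1/8$.

Finally, summing a geometric series gives $|\langle f_\psi|f_\varphi\rangle|\le\pi/(Kz)$, where $z$ is the distance between $\psi$ and $\varphi$ modulo $2\pi$. The reading is thus farther than $10\pi/K\le\epsilon/4$ from $\varphi$, modulo $2\pi$, with probability at most $2\sum_{l\ge5}(2l)^{-2}\le1/8$. Since $L_D(i)\in[0,1]$, a reading in $(-\pi,\pi]$ that is within $\epsilon/2$ of it modulo $2\pi$ is also within $\epsilon/2$ on the real line. ∎

By Hoeffding's inequality, each median errs by more than $\epsilon/2$ with probability at most $e^{-R/8}\le\delta/N$. A union bound proves the upper bound in Theorem 1(b).

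### B. Schedules and the proof of Theorem 2

We use the following standard facts about $W$ [21], where $|h|$ denotes word length.

- **(W1)** A nonempty word equal to $1$ contains two occurrences of some $s_i$ such that every letter $s_j$ between them has $j\sim i$.
- **(W2)** We have $|s_ih|=|h|\pm1$, and $\{i:|s_ih|<|h|\}$ is a clique.
- **(W3)** Distinct nonadjacent generators do not commute. The generators map to a basis of the abelianization $\mathbb Z_2^N$.

**Lower estimate:** Fix a schedule $(g,\prec)$. Let $\mu$ be the law of a random set containing each $j$ independently with probability $g_j^2/3$. For $S\subseteq[N]$, let $s_S$ be the product of its generators, written from left to right in the order $\prec$. These elements are distinct by (W3), so $|\zeta\rangle=\sum_S\sqrt{\mu(S)}\,|s_S\rangle$ is a unit vector.

Suppose $g_i>0$. By (1), the sets containing no $j\preceq i$ with $j\bowtie i$ have total probability at least $2/3$. For each such set, $s_is_S=s_{S\cup\{i\}}$ and $\mu(S\cup\{i\})\ge\mu(S)g_i^2/3$. All coefficients of $\zeta$ are nonnegative, so

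$$\langle\zeta|\lambda(s_i)|\zeta\rangle\ge2\cdot\frac{g_i}{\sqrt3}\cdot\frac23\ge\frac34g_i .$$

This also holds when $g_i=0$. Summing with weights $w_i$ gives $\|H_w\|\ge\frac34\|w\|_G$.

**Chords with one label:** For the upper estimate, we count closed walks by chord diagrams. A *chord* on $[k]$ is a pair $(a,b)$ with $1\le a<b\le k$. Two chords *cross* if they can be written as $(a,b)$ and $(a',b')$ with $a<a'<b<b'$.

The crossing lemma [18] states that a drawing of a simple graph with $V$ vertices and $F\ge4V$ edges has at least $F^3/(64V^2)$ crossings. We apply it to chords drawn as semicircles.

Let $E$ be a set of chords. Let $r(x)$ be the largest $b$ with $(x,b)\in E$, and let $l(x)$ be the smallest $a$ with $(a,x)\in E$. Each is defined as $x$ if no such chord exists. Put

$$c^+(x)=|\{(a,b)\in E:a<x<b<r(x)\}|,$$
$$c^-(x)=|\{(a,b)\in E:l(x)<a<x<b\}| .$$

**Lemma 3.** $\displaystyle|E|\le64\sum_{x=1}^k\Big(1+\sqrt{c^+(x)}+\sqrt{c^-(x)}\Big)$.

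*Proof.* Suppose $(a,b),(a',b')\in E$ and $a<a'<b<b'$. Then $(a,b)$ is counted by $c^+(a')$, and $(a',b')$ is counted by $c^-(b)$. So the number of crossings within any $E'\subseteq E$ is at most

$$\min\Big\{\sum_{(a,b)\in E'}c^+(a),\ \sum_{(a,b)\in E'}c^-(b)\Big\}.\tag{5}$$

Give $(a,b)$ the level $t\ge0$ for which $4^t\le1+\min\{c^+(a),c^-(b)\}<4^{t+1}$. Split each level into two parts according to whether $c^+(a)\le c^-(b)$. By (5), a part $E'$ of level $t$ has at most $4^{t+1}|E'|$ crossings.

Let $h(x)=\sqrt{1+\max\{c^+(x),c^-(x)\}}$. Both endpoints of each chord in $E'$ lie in $V_t=\{x:h(x)\ge2^t\}$. By the crossing lemma, either $|E'|\le4|V_t|$ or $|E'|^2\le64\cdot4^{t+1}|V_t|^2$. In both cases $|E'|\le16\cdot2^t|V_t|$. Therefore

$$|E|\le32\sum_t2^t|V_t|\le64\sum_xh(x),$$

which implies the claim. ∎

**Labeled chords:** By homogeneity, assume for the rest of this subsection that $\|w\|_G=1/800$. A labeled chord $(i;a,b)$, with $i\in[N]$, has weight $w_i^2$. Two labeled chords *clash* if they cross and their labels conflict. For a nonempty set $U$ of labeled chords, let $\operatorname{wt}(U)$ be its total weight. Let $\Gamma(U)$ be the maximum, over members of $U$, of the total weight of the members that clash with it.

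The next lemma is where schedules arise.

**Lemma 4.** $\displaystyle\operatorname{wt}(U)\le\frac k6\sqrt{1+\Gamma(U)}$.

*Proof.* Write $\Gamma=\Gamma(U)$. Define $r_i,l_i,c_i^\pm$ from the chords of $U$ with label $i$. Fix $x$, and order the labels so that $r_i(x)$ is nondecreasing.

If $c_i^+(x)>0$, then $(i;x,r_i(x))$ belongs to $U$. It crosses every chord $(a,b)$ counted by $c_j^+(x)$ with $j\preceq i$, because $a<x<b<r_j(x)\le r_i(x)$. Consequently,

$$\sum_{j\preceq i,\ j\bowtie i}w_j^2c_j^+(x)\le\Gamma .$$

Thus $g_j=w_j\sqrt{c_j^+(x)/(1+\Gamma)}$ defines a schedule, and

$$\sum_jw_j^2\sqrt{c_j^+(x)}\le\|w\|_G\sqrt{1+\Gamma}.$$

Reflecting the line gives the same bound for $c^-$. Apply Lemma 3 to each label and use $\|w\|_2\le\|w\|_G$ to obtain

$$\operatorname{wt}(U)\le64k\big(\|w\|_2^2+2\|w\|_G\sqrt{1+\Gamma}\big)\le\frac{129}{800}\,k\sqrt{1+\Gamma}.$$

Since $129/800<1/6$, the lemma follows. ∎

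**Counting diagrams:** Let $\Xi(U)$ be the sum, over subsets of $U$ with no clashing pair, of the product of the weights of their members. Lemma 4 says that a heavy set contains a chord that excludes many others. We use this through a weighted version of the Kleitman–Winston argument [19].

**Lemma 5.** *Every set $U$ of labeled chords on $[k]$ satisfies $\Xi(U)\le e^k$.*

*Proof.* Let $\phi(u)=\min\{1,(k/(3u))^{3/2}\}$, with $\phi(0)=1$, and let $\Phi(u)=\int_0^u\phi$. Then $\Phi$ is concave and $\Phi\le k$. We prove $\Xi(U)\le e^{\Phi(\operatorname{wt}(U))}$ by induction on $|U|$. For the empty set, both sides equal one.

Otherwise, put $u=\operatorname{wt}(U)$ and $\Gamma=\Gamma(U)$. Choose a chord attaining $\Gamma$, and let $a$ be its weight. A clash-free subset either omits this chord, or contains it and omits every chord that clashes with it. By induction and concavity,

$$\Xi(U)\le e^{\Phi(u-a)}+a\,e^{\Phi(u-a-\Gamma)}\le e^{\Phi(u)}e^{-a\phi(u)}\big(1+a\,e^{-\Gamma\phi(u)}\big).$$

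Since $1+z\le e^z$, it suffices to show $e^{-\Gamma\phi(u)}\le\phi(u)$. This is clear if $u\le k/3$. Otherwise put $s=3u/k>1$. Lemma 4 gives $\Gamma\ge4s^2-1\ge3s^2$. Hence

$$\Gamma\phi(u)\ge3\sqrt s\ge\tfrac32\log s=\log(1/\phi(u)),$$

as required. ∎

We now finish the proof of Theorem 2. For even $k$, the moment $\langle1|H_w^k|1\rangle$ is the sum of $w_{i_1}\cdots w_{i_k}$ over words with $s_{i_1}\cdots s_{i_k}=1$. Given such a word, use (W1) to choose two equal letters. Join their original positions by a chord with their label, delete them, and repeat.

If a later chord crosses an earlier one, then one of its endpoints lay between the two letters deleted at the earlier step. Their labels are therefore adjacent. We obtain a clash-free set of chords that determines the word, and the product of its weights is $w_{i_1}\cdots w_{i_k}$.

Lemma 5, applied to the set of all labeled chords, gives $\langle1|H_w^k|1\rangle\le e^k$. The norm $\|H_w\|$ is the limit of the $k$th roots of these even moments [22]. Thus $\|H_w\|\le e=800e\,\|w\|_G\le2200\,\|w\|_G$. ∎

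**Remark 2.** For a weighted sum of $G$-independent semicircular variables, the $k$th moment is the sum over clash-free labeled perfect matchings [15, Lemma 2.2]. It lies between $\langle1|H_w^k|1\rangle$ and the bound of Lemma 5. So Theorem 2 holds for these sums with the same constants.

### C. Hard classes and the proof of the lower bounds

We need finite-dimensional predictors that behave like the regular representation. Magee and Thomas [17, Corollary 1.2] prove that $W$ has finite-dimensional unitary representations $\pi_t$ such that

$$\lim_{t\to\infty}\|\pi_t(z)\|=\|\lambda(z)\|\qquad\text{for every }z\in\mathbb C[W].\tag{6}$$

Take $\mathcal Y=\{-1,1\}$, and let $Z=\sum_yy\,|y\rangle\langle y|$ act on the label.

**Lemma 6.** *Fix a probability vector $w$ and an integer $q\ge0$. There are traceless Hermitian unitaries $A_1,\dots,A_N$ on some $\mathbb C^d$ such that, for $i\ne j$, we have $\operatorname{tr}(A_iA_j)=0$, and $A_i,A_j$ commute exactly when $i\sim j$. Moreover, the operators $F_i=A_i\otimes Z$ satisfy*

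$$\Big\|\sum_iw_iF_i\otimes B_i\Big\|\le2\|H_w\|\tag{7}$$

*for all $q$-qubit operators $B_i$ of norm at most one, and*

$$\sum_iw_i\big(\operatorname{tr}(\sigma F_i)\big)^2\le5\,\omega(w)\tag{8}$$

*for every state $\sigma$.*

*Proof.* We begin with the regular representation. Let $\zeta$ be a square-summable function from $W$ to $\mathbb C^{2^q}$. At each $h\in W$,

$$\Big\|\sum_iw_iB_i\zeta(s_ih)\Big\|\le\sum_iw_i\|\zeta(s_ih)\| .$$

Taking the $\ell^2$ norm over $h$ gives

$$\Big\|\sum_iw_i\lambda(s_i)\otimes B_i\Big\|\le\|H_w\|.\tag{9}$$

The next step is a weighted form of the clique argument in [15]. Let $\Pi_i$ project onto the span of $\{|h\rangle:|s_ih|<|h|\}$. By (W2),

$$\lambda(s_i)=\Pi_i\lambda(s_i)+\lambda(s_i)\Pi_i,\qquad\sum_iw_i\Pi_i\le\omega(w)I .$$

For a unit vector $\zeta\in\ell^2(W)$, the first identity gives $|\langle\zeta|\lambda(s_i)|\zeta\rangle|\le2\|\Pi_i\zeta\|$. By Cauchy–Schwarz, every real unit vector $a$ then satisfies

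$$\Big\|\sum_ia_i\sqrt{w_i}\,\lambda(s_i)\Big\|\le2\sqrt{\omega(w)}.\tag{10}$$

By (6), the map $\lambda(z)\mapsto(\pi_t(z))_t$ extends to a $*$-homomorphism from the reduced group $C^*$-algebra to the algebra of bounded matrix sequences modulo sequences tending to zero. Such a map is completely contractive. So (9) and (10) hold for $\pi_t$ in the limit superior, for each fixed choice of coefficients.

The coefficients range over compact sets, and the norms are Lipschitz in them uniformly in $t$. Hence, for large $t$, both inequalities hold for $\pi_t$ and all coefficients at once, with right-hand sides $2\|H_w\|$ and $\sqrt{5\omega(w)}$. By (6) and (W3), the images of distinct nonadjacent generators also fail to commute for large $t$.

Fix such a $t$. Adjoin $N$ qubits and put $A_i=\pi_t(s_i)\otimes Z_i$, where $Z_i$ is the Pauli $Z$ operator on the $i$th new qubit. This gives the trace and commutation conditions. The $F_i$ are block diagonal in the basis of the new qubits and the label, with blocks $\pm\pi_t(s_i)$. The signs can be absorbed into $B_i$ or $a_i$. This proves (7) and gives $\sum_ia_i\sqrt{w_i}\operatorname{tr}(\sigma F_i)\le\sqrt{5\omega(w)}$. Maximizing over $a$ proves (8). ∎

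**The learning problem:** Use the zero-one loss and the sharp predictors $M^j_y=(I+yA_j)/2$. Their compatibility graph is $G$, and $\Lambda_j=(I-F_j)/2$. Let $\mathcal X=[N]\times\{-1,1\}$ and $\rho_{(i,b)}=(I+bA_i)/d$.

Put $\beta=3\epsilon\le1/2$. Under the distribution $D_i$, the feature is $(i,b)$ with $b$ uniform, and the label equals $b$ with probability $(1+\beta)/2$. The average sample and the risks are

$$\sigma_i=\frac{I+\beta F_i}{2d},\qquad L_{D_i}(j)=\frac12-\frac\beta2\,\mathbf 1\{i=j\}.$$

Let $\sigma_0=I/(2d)$. For $0\le i\le N$, write $\mathbb P_i$ for the law of the record and output of a learner on $\sigma_i^{\otimes n}$. Since $\beta/2>\epsilon$, a successful learner has $\mathbb P_i(J=i)\ge1-\delta$ for each $i\in[N]$.

We will choose $w$ with $\max_iw_i\le1/2$, so that

$$\sum_iw_i\,\mathbb P_0(J=i)\le\tfrac12.\tag{11}$$

For part (a) we also require $\omega(w)\le2/\chi$, and for part (b) we require $\|w\|_G\le2/\kappa$. If the relevant cover number is at least two, the minimizer in (2) meets both requirements. Otherwise the uniform vector does.

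**Without memory:** Given the record, the learner applies a POVM $\{E_z\}$ to the next sample. Discard zero effects and let $a_i(z)=\operatorname{tr}(E_zF_i)/\operatorname{tr}E_z$. The likelihood ratio of outcome $z$ under $\sigma_i$ and $\sigma_0$ is $1+\beta a_i(z)$. Under $\sigma_0$, the variable $a_i(z)$ has mean zero. By (8), $\sum_iw_ia_i(z)^2\le5\omega(w)$ for every $z$.

We have $-\log(1+x)\le-x+x^2$ for $|x|\le1/2$. The chain rule for relative entropy therefore gives

$$\sum_iw_i\,\mathrm{KL}(\mathbb P_0\|\mathbb P_i)\le5n\beta^2\omega(w)\le\frac{90\,n\epsilon^2}\chi .$$

On the other hand, data processing for the event $\{J\ne i\}$ gives

$$\mathrm{KL}(\mathbb P_0\|\mathbb P_i)\ge\mathbb P_0(J\ne i)\log\frac1\delta-\log2 .$$

By (11) and $\delta\le1/16$, the weighted average of the right-hand side is at least $\frac14\log(1/\delta)$. This proves the lower bound in Theorem 1(a).

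**With memory:** We replace the samples one at a time:

$$\sigma_i^{\otimes n}-\sigma_0^{\otimes n}=\sum_{t=1}^n\sigma_0^{\otimes(t-1)}\otimes\frac{\beta F_i}{2d}\otimes\sigma_i^{\otimes(n-t)}.$$

Fix $t$. Run the learner on $t-1$ copies of $\sigma_0$, followed by an input $X$. Let $\Psi_c(X)$ be the resulting unnormalized register state with record $c$. The maps $\Psi_c$ form an instrument that does not depend on $i$. Their Choi matrices $C_c$ are positive and satisfy

$$\sum_c\operatorname{tr}C_c=2d,\qquad\operatorname{tr}(B\,\Psi_c(X))=\operatorname{tr}\big(C_c(X^{\mathsf T}\otimes B)\big).$$

Continuing from record $c$ on copies of $\sigma_i$ and then outputting $i$ corresponds to an effect $0\le B_{i,c}\le I$ on the register. Thus the $t$th term contributes to $\sum_iw_i[\mathbb P_i(J=i)-\mathbb P_0(J=i)]$ the amount

$$\frac\beta{2d}\sum_c\operatorname{tr}\Big(C_c\sum_iw_iF_i^{\mathsf T}\otimes B_{i,c}\Big)\le\beta\max_c\Big\|\sum_iw_iF_i\otimes B_{i,c}^{\mathsf T}\Big\|\le2\beta\|H_w\|.$$

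Here we used (7) and the fact that transposing a whole matrix preserves its norm. Summing over $t$ and applying (11) and Theorem 2,

$$\frac7{16}\le1-\delta-\frac12\le2n\beta\|H_w\|\le\frac{26400\,n\epsilon}\kappa .$$

Hence $n\ge\kappa/(10^5\epsilon)$. This completes the proof of Theorem 1. ∎

## IV. Conclusion

At fixed accuracy and confidence, and up to a factor of $\log N$, the best guarantee obtainable from the compatibility graph is $\chi(G)$ for memoryless learners. It is $\kappa(G)$ for learners with a large memory that is independent of the dimension. For this worst-case guarantee, $O(N)$ qubits do as well as any larger fixed number, up to the same factor.

Three points remain open. The bounds in Theorem 1(b) differ by a factor of $1/\epsilon$ in addition to the logarithm. We have not determined the tradeoff for memories between zero and $O(N)$ qubits. Finally, the dimension of the hard class depends on $q$, as it must in general by [6], and our use of strong convergence gives no explicit bound on it.
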